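\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,mathtools,amsthm,amssymb}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\phi}{\varphi}
\newcommand{\langpAb}{\mathcal L_{\mathrm{pAb}}}
\newcommand{\langMV}{\mathcal L_{\mathrm{MV}}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\bd}{^{\mathrm b}}
\newcommand{\band}{\mathrel{\&}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Th}{Th}

\title{The unit interval determines the first-order theory\\ of a unital abelian $\ell$-group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
MV-algebras, the semantics of {\L}ukasiewicz logic, are the unit intervals of abelian lattice-ordered groups with a strong unit. We prove that the whole first-order theory of such a group reduces to that of its unit interval. A single translation works for all these groups. It preserves quantifier alternation and runs in doubly exponential time, and no such translation runs in polynomial time. Hence Mundici's functor $\Gamma$ preserves and reflects elementary equivalence, elementary embeddings, decidability and model completeness. We also axiomatize the first-order theory of abelian $\ell$-groups with a strong unit: the axioms are the weak unit law, one patching axiom, and Presburger's axioms of division with remainder. The transfer of elementary equivalence fails for non-abelian $\ell$-groups and for dimension groups.
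\end{abstract}

\section{Introduction}
\label{s:intro}

The truth values of {\L}ukasiewicz logic form a bounded interval, but much of its theory is developed outside that interval. Chang, who introduced MV-algebras \cite{Chang58}, proved the completeness theorem by placing each MV-chain inside a totally ordered abelian group \cite{Chang59}. Mundici \cite{Mundici86} showed that every MV-algebra is the unit interval $\Gamma(G)$ of an essentially unique abelian lattice-ordered group $G$ with a strong unit (a \emph{unital $\ell$-group}), and that $\Gamma$ is an equivalence of categories. Unbounded {\L}ukasiewicz logic \cite{CJN} takes the group itself as the set of truth values. Its intended semantics is the $\ell$-group of reals with a distinguished constant.

Hanikov\'a and Jankovec \cite{HJ} recently showed how to get back from the group to the interval in the case of the reals. They gave an explicit polynomial-time reduction of the existential theory of the pointed real $\ell$-group to the existential theory of the standard MV-algebra. Their proof has two steps: a satisfiable open formula has a satisfying assignment of bounded magnitude, and a bounded part of the real line can be scaled into $[0,1]$. Their result raises a general question. Does a unital $\ell$-group have any first-order property at all that is not a first-order property of its unit interval?

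The categorical equivalence does not answer this. It represents elements of $G$ by sequences of unbounded length in $\Gamma(G)$, and first-order formulas cannot quantify over those. In general $G$ is not even interpretable in $\Gamma(G)$, since $\Gamma(\mathbb Z)$ has two elements. Moreover, having a strong unit is not a first-order property, so it is not clear whether the sentences valid in all unital $\ell$-groups are recursively enumerable. Caramello and Russo \cite{CR} proved that the two theories are Morita equivalent but not bi-interpretable, and obtained compactness and completeness results for the geometric fragment. For full first-order logic, Leloup \cite[Proposition 5.5]{Leloup} proved that two MV-\emph{chains} are elementarily equivalent if and only if their groups are. We know of no earlier result covering arbitrary MV-algebras.

We answer the question in general. Every first-order formula $\Phi$ of pointed $\ell$-groups can be translated effectively into a formula $\Phi^*$ of MV-algebras such that
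\[
G\models\Phi(\bar a)\quad\text{if and only if}\quad\Gamma(G)\models\Phi^*(\bar a)
\]
for every unital $\ell$-group $G$ and every tuple $\bar a$ in $\Gamma(G)$ (Theorem~\ref{t:reduction}). The translation takes doubly exponential time. It therefore does not subsume the polynomial bound of \cite{HJ}, and that bound provably cannot be kept at this level of generality. It follows that two unital $\ell$-groups are elementarily equivalent exactly when their MV-algebras are. Elementary embeddings, decidability and model completeness transfer as well. As an application, we answer a question of Farah et al.\ \cite{Farah} about $K_0$ groups of elementary subalgebras, for unital C*-algebras with cancellation and lattice-ordered $K_0$.

Along the way we determine the first-order content of having a strong unit (Theorem~\ref{t:axioms}). A pointed abelian $\ell$-group is elementarily equivalent to a unital one if and only if its constant is a weak unit, it satisfies one patching axiom, and it admits division with remainder. In that case its bounded elements form an elementary substructure. So the theory of unital $\ell$-groups is recursively axiomatizable, and these groups satisfy the compactness theorem for sentences although they do not form an elementary class.

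The proof keeps the two-step plan of \cite{HJ}, but both steps need other means. Witnesses must be bounded below arbitrarily many quantifiers, in groups that are neither totally ordered nor divisible, and without divisibility there is no scaling. We draw on two earlier ideas. Our back-and-forth relations are modelled on those of Ferrante and Rackoff for Presburger arithmetic \cite{FR}. A patching condition appears in the theorem of Shen and Weispfenning (see \cite{Weispfenning} and \cite[Theorem 5.11]{SW}), which eliminates group quantifiers in certain divisible $\ell$-groups relative to an additional lattice of zero sets. That lattice need not be first-order accessible from the group, let alone from its unit interval. We compare tuples within a single group instead. The main observation is that the correct replies to a move in the game form a convex set in each totally ordered factor, so that finitely many local replies can be glued.

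Section~\ref{s:prelim} fixes notation and introduces the axioms. Section~\ref{s:bounded} bounds witnesses and proves the axiomatization. The reduction is built in Section~\ref{s:reduction} and applied in Section~\ref{s:transfer}. Section~\ref{s:limits} shows that neither commutativity nor the lattice order can be dispensed with.

\section{Preliminaries}
\label{s:prelim}

Until Section~\ref{s:limits} all groups are abelian. A \emph{pointed $\ell$-group} is an $\ell$-group with a distinguished element $1\geq0$, regarded as a structure for $\langpAb=\langle+,-,\land,\lor,0,1\rangle$. (The papers \cite{CJN,HJ} name the element $-1$, which makes no difference here.) An integer $n$ also denotes the element $n\cdot1$. We write
\[
x^+=x\lor0,\qquad |x|=x\lor-x,\qquad \tr(x)=x^+\land1,\qquad \|\bar x\|=0\lor|x_1|\lor\dots\lor|x_m|.
\]
For $N\geq1$, $a\equiv_Nb$ means $a-b\in NG$. Recall that $\ell$-groups are torsion-free and that each coset of $NG$ is a sublattice of $G$.

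The \emph{bounded part} $G\bd$ of $G$ is the substructure of all $a$ with $|a|\leq n$ for some integer $n$. The group is \emph{unital} if $G=G\bd$. The interval $[0,1]$ of $G$ is an MV-algebra $\Gamma(G)$ in the language $\langMV=\langle\oplus,\otimes,\neg,\land,\lor,0,1\rangle$, where $a\oplus b=(a+b)\land1$, $a\otimes b=(a+b-1)^+$ and $\neg a=1-a$. By \cite{Mundici86} (see also \cite[Chapter 7]{CDM}), $\Gamma$ is an equivalence between the categories of unital $\ell$-groups and of MV-algebras.

Atoms are identities, and $\phi\leq\psi$ abbreviates $\phi\land\psi=\phi$. Formulas are built from atoms by boolean negation, conjunction ($\band$), disjunction, implication ($\Rightarrow$) and quantifiers. The \emph{size} of a formula is its number of symbols. We use $G\equiv H$ for elementary equivalence and $\Th(G)$ for the first-order theory of $G$.

Let $\SU$ be the theory of pointed $\ell$-groups extended by (W), (P), and $(\mathrm D_m)$ for every prime $m$:
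\begin{align*}
(\mathrm W)\quad&\forall x\,\bigl(|x|\land1=0\Rightarrow x=0\bigr),\\
(\mathrm P)\quad&\forall x\,\forall z\,\exists y\,\bigl(|y|\land(-z)^+=0\ \band\ |x-y|\land(z-1)^+=0\bigr),\\
(\mathrm D_m)\quad&\forall x\,\exists y\,\bigl(0\leq x-my\leq m-1\bigr).
\end{align*}
Axiom (W) says that $1$ is a weak unit. Dividing first by $m$ and then by $m'$ shows that $(\mathrm D_m)$ and $(\mathrm D_{m'})$ imply $(\mathrm D_{mm'})$. Thus $\SU$ proves $(\mathrm D_m)$ for every $m\geq1$.

\begin{lemma}\label{l:representation}
A pointed $\ell$-group $G$ satisfying \textup{(W)} is a subdirect product of totally ordered pointed groups $G_t$, $t\in T$, in each of which $1>0$.
\end{lemma}

\begin{proof}
Write $G$ as a subdirect product of totally ordered groups \cite{Clifford} and discard the factors in which $1=0$. If $a$ vanishes in all remaining factors, then $|a|\land1=0$, so $a=0$.
\end{proof}

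Whenever (W) holds, we fix such a representation, call the elements of $T$ \emph{points}, and write $a(t)$ for the image of $a$ in $G_t$. Axiom (P) then says that for all $x,z$ there is $y$ with $y(t)=0$ wherever $z(t)<0$ and $y(t)=x(t)$ wherever $z(t)>1$.

\begin{lemma}\label{l:division}
Let $G$ satisfy \textup{(W)}, let $m,k\geq1$, and let $0\leq x\leq mk$. Then $y=\sum_{j=1}^k\tr(x-jm+1)$ satisfies $0\leq x-my\leq m-1$.
\end{lemma}

\begin{proof}
Work at a point and choose $i\in\{1,\dots,k\}$ with $(i-1)m\leq x\leq im$. The summands with $j<i$ equal $1$ and those with $j>i$ equal $0$. If $x\leq im-1$, then $y=i-1$ and the claim holds. Otherwise $x=im-s$ with $0\leq s<1$. Then $y=i-s$ and $x-my=(m-1)s$.
\end{proof}

\begin{lemma}\label{l:sound}
Every unital $\ell$-group is a model of $\SU$.
\end{lemma}

\begin{proof}
Let $|x|\leq n$ with $n\geq1$. Then $|x|\leq n(|x|\land1)$, which gives (W). For (P), put $w=n\tr(z)$ and $y=(x\land w)\lor-w$. For $(\mathrm D_m)$, apply Lemma~\ref{l:division} to $x+mn$ and subtract $n$ from the quotient.
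\end{proof}

\section{Bounded witnesses}
\label{s:bounded}

We show here that in a model of $\SU$, a true statement $\exists y\,\Phi(\bar a,y)$ has a witness whose absolute value is bounded in terms of $\Phi$ and $\|\bar a\|$ alone. In the lemmas of this section $G$ is a model of $\SU$. A subset of a chain is \emph{convex} if it contains all elements lying between two of its members.

\begin{lemma}[Gluing]\label{l:gluing}
Let $S_t\subseteq G_t$ be convex for each point $t$. Let $v_1,\dots,v_s\in G$ be pairwise congruent modulo $N$, and let $g_1,\dots,g_s\in G$ satisfy $g_1\land\dots\land g_s\leq0$. Suppose that $v_i(t)\in S_t$ whenever $g_i(t)\leq1$. Then there is $v\equiv_Nv_1$ with $v(t)\in S_t$ for all $t$.
\end{lemma}

\begin{proof}
We first glue two elements. Let $w\equiv_Nw'$ and $z\in G$. Write $w'-w=Nx$, take $y$ from (P) for $x$ and $z$, and put
\[
w''=w+N\bigl((y\lor(x\land0))\land(x\lor0)\bigr).
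\]
Then $w''\equiv_Nw$, and $w''(t)$ lies between $w(t)$ and $w'(t)$ at every point. Moreover, $w''(t)=w(t)$ if $z(t)<0$, and $w''(t)=w'(t)$ if $z(t)>1$.

Put $h_i=s(g_1\land\dots\land g_i)$. We construct $w_i\equiv_Nv_1$ such that $w_i(t)\in S_t$ whenever $h_i(t)\leq s-i+1$. Start with $w_1=v_1$. Obtain $w_{i+1}$ by gluing $w=w_i$ and $w'=v_{i+1}$ with $z=h_i-sg_{i+1}$. Suppose $h_{i+1}(t)\leq s-i$.
\begin{itemize}
\item If $z(t)<0$, then $h_i(t)=h_{i+1}(t)$, so $w_{i+1}(t)=w_i(t)\in S_t$.
\item If $z(t)>1$, then $sg_{i+1}(t)=h_{i+1}(t)\leq s$, so $w_{i+1}(t)=v_{i+1}(t)\in S_t$.
\item If $0\leq z(t)\leq1$, then $sg_{i+1}(t)\leq s-i$ and $h_i(t)\leq s-i+1$. Both $w_i(t)$ and $v_{i+1}(t)$ lie in $S_t$, and by convexity so does $w_{i+1}(t)$.
\end{itemize}
Since $h_s\leq0$, we can take $v=w_s$.
\end{proof}

For $\alpha,\beta\in G_t$ and $N\geq1$, write $\alpha\approx_N\beta$ if $\alpha=\beta$, or both are at least $N$, or both are at most $-N$. This is an equivalence relation with convex classes. A \emph{form} is an expression $\lambda(\bar x)=\sum_ik_ix_i$ with integer coefficients, and its \emph{weight} is $\wt\lambda=\sum_i|k_i|$. For tuples $\bar a,\bar b$ in $G$ of the same length, possibly zero, write $\bar a\sim_{C,N}\bar b$ if
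\begin{enumerate}
\item $a_i\equiv_Nb_i$ for all $i$, and
\item $\lambda(\bar a)(t)\approx_N\lambda(\bar b)(t)$ for all points $t$ and all forms $\lambda$ of weight at most $C$.
\end{enumerate}
This too is an equivalence relation. If $C\leq C'$ and $N$ divides $N'$, then $\sim_{C',N'}$ refines $\sim_{C,N}$.

\begin{lemma}[Extension]\label{l:extension}
Let $C\geq2$ and $N\geq1$ be integers, and put $C'=C^2$ and $N'=(C')!\cdot N$. If $\bar a\sim_{C',N'}\bar b$, then for every $c\in G$ there is $d\in G$ such that
\[
(\bar a,c)\sim_{C,N}(\bar b,d)\qquad\text{and}\qquad|d|\leq C\|\bar b\|+N'.
\]
\end{lemma}

\begin{proof}
Put $E=2C^2N$. Since $C\geq2$ and $(C^2)!\geq C^2(C^2-1)(C^2-2)\geq3C^3$, we have
\begin{equation}\label{eq:constants}
CN+C(C+1)N\leq E,\qquad CN+C(E+2)\leq3C^3N\leq N'.
\end{equation}
List the forms in $\bar x,y$ of weight at most $C$ in which $y$ has a positive coefficient:
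\[
\lambda_j(\bar x,y)=m_jy-\kappa_j(\bar x),\qquad j\in I.
\]
The set $I$ is finite and nonempty, and $1\leq m_j\leq C$. Put $e_j=\lambda_j(\bar a,c)$. For $i,j\in I$, the form
\[
\mu_{ij}=m_j\lambda_i-m_i\lambda_j=m_i\kappa_j-m_j\kappa_i
\]
does not contain $y$ and has weight at most $(m_i+\wt\kappa_i)(m_j+\wt\kappa_j)\leq C'$. Hence
\begin{equation}\label{eq:mu}
\mu_{ij}(\bar a)\approx_{N'}\mu_{ij}(\bar b)\quad\text{at every point.}
\end{equation}

Let $S_t$ be the set of all $\delta\in G_t$ such that
\[
|\delta|\leq C\|\bar b\|(t)+N'\qquad\text{and}\qquad\lambda_i(\bar b(t),\delta)\approx_Ne_i(t)\ \text{ for all }i\in I.
\]
It is convex, because each $\lambda_i$ is increasing in $y$. It suffices to find $d\equiv_Nc$ with $d(t)\in S_t$ for all $t$. Indeed, the forms with a negative coefficient at $y$ are the $-\lambda_i$, and the forms without $y$ are covered by the hypothesis. We construct two families of local solutions.

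\medskip\noindent\emph{Points where some $e_j$ is small.}
Fix $j\in I$. Since $m_jN$ divides $N'$, there is $w\in G$ with $\kappa_j(\bar b)-\kappa_j(\bar a)=m_jNw$. Put $d_j=c+Nw$. Then $d_j\equiv_Nc$ and $\lambda_j(\bar b,d_j)=e_j$. We claim that
\begin{equation}\label{eq:small}
|e_j(t)|\leq E+2\quad\text{implies}\quad d_j(t)\in S_t.
\end{equation}
Work at such a point. We have $|d_j|\leq|m_jd_j|=|\kappa_j(\bar b)+e_j|\leq C\|\bar b\|+N'$. For $i\in I$,
\[
m_j\lambda_i(\bar b,d_j)=\mu_{ij}(\bar b)+m_ie_j,\qquad m_je_i=\mu_{ij}(\bar a)+m_ie_j.
\]
If $\mu_{ij}(\bar a)=\mu_{ij}(\bar b)$, then $\lambda_i(\bar b,d_j)=e_i$. If both values of $\mu_{ij}$ are at least $N'$, then both right-hand sides are at least $N'-C(E+2)\geq CN$ by \eqref{eq:constants}. So $\lambda_i(\bar b,d_j)$ and $e_i$ are both at least $N$. The case in which both values are at most $-N'$ is symmetric. By \eqref{eq:mu} there are no other cases, and \eqref{eq:small} follows.

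\medskip\noindent\emph{Points where all $e_j$ are large in absolute value.}
For each $j\in I$ there are $p_j\equiv_Nc$ and $q_j\equiv_Nc$ with
\begin{equation}\label{eq:pq}
N\leq\lambda_j(\bar b,p_j)\leq(C+1)N,\qquad-(C+1)N\leq\lambda_j(\bar b,q_j)\leq-N.
\end{equation}
To get $p_j$, apply $(\mathrm D_{m_jN})$ to $x=\lambda_j(\bar b,c)-N$ and put $p_j=c-Ny$. To get $q_j$, do the same with $x=\lambda_j(\bar b,c)+(C+1)N$. By \eqref{eq:pq}, both $|p_j|$ and $|q_j|$ are at most $C\|\bar b\|+N'$. For $J\subseteq I$ put
\[
d_J=\bigvee_{j\in J}p_j\quad\text{if }J\neq\emptyset,\qquad d_\emptyset=\bigwedge_{j\in I}q_j.
\]
These elements obey the same bound and are congruent to $c$ modulo $N$. We claim that
\begin{equation}\label{eq:large}
\text{if $e_i(t)\geq E$ for $i\in J$ and $e_i(t)\leq-E$ for $i\in I\setminus J$, then $d_J(t)\in S_t$.}
\end{equation}
Work at such a point. As $E\geq N$, we must show that $\lambda_i(\bar b,d_J)\geq N$ for $i\in J$ and $\lambda_i(\bar b,d_J)\leq-N$ for $i\notin J$. If $i\in J$ or $J=\emptyset$, this follows from \eqref{eq:pq} by monotonicity. So let $i\notin J\neq\emptyset$. At our point, $d_J=p_j$ for some $j\in J$. We have $\mu_{ij}(\bar a)=m_je_i-m_ie_j\leq-E$. Since $E\leq N'$, \eqref{eq:mu} gives $\mu_{ij}(\bar b)\leq-E$. Therefore, by \eqref{eq:pq} and \eqref{eq:constants},
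\[
m_j\lambda_i(\bar b,p_j)=\mu_{ij}(\bar b)+m_i\lambda_j(\bar b,p_j)\leq-E+C(C+1)N\leq-CN.
\]
This proves \eqref{eq:large}.

\medskip\noindent\emph{Gluing the local solutions.}
For $j\in I$ and $J\subseteq I$ put
\[
g_j=|e_j|-(E+1),\qquad g_J=\bigvee\bigl(\{E+1-e_i\mid i\in J\}\cup\{E+1+e_i\mid i\in I\setminus J\}\bigr).
\]
The hypotheses of \eqref{eq:small} and \eqref{eq:large} say exactly that $g_j(t)\leq1$ and $g_J(t)\leq1$, respectively. At each point $t$, either $g_j(t)\leq0$ for some $j$, or $g_J(t)\leq0$ for $J=\{i\mid e_i(t)>0\}$. Lemma~\ref{l:gluing}, applied to all the pairs $(d_j,g_j)$ and $(d_J,g_J)$, now yields $d$.
\end{proof}

Given an integer $n\geq2$, define
\begin{equation}\label{eq:sequences}
C_0=N_0=n,\qquad C_{r+1}=C_r^2,\qquad N_{r+1}=(C_{r+1})!\cdot N_r,
\end{equation}
and write $\sim_r$ for $\sim_{C_r,N_r}$.

\begin{lemma}\label{l:invariance}
Let $\Phi(\bar x)$ have quantifier rank at most $r$ and atoms of size at most $n$. If $\bar a\sim_r\bar b$, then $G\models\Phi(\bar a)$ if and only if $G\models\Phi(\bar b)$.
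\end{lemma}

\begin{proof}
Consider first an atom $\phi=\psi$. It has fewer than $n$ occurrences of variables and constants. Since $+$ distributes over $\land$ and $\lor$, and $-$ interchanges them, $\phi-\psi$ equals a lattice combination of expressions $\lambda(\bar x)+k$ with $\lambda$ a form, $k$ an integer, and $\wt\lambda+|k|<n$. If $\bar a\sim_0\bar b$, then at every point each such expression has the same sign (negative, zero or positive) at $\bar a$ as at $\bar b$. The sign of a maximum or minimum is determined by the signs of its arguments. So $\phi-\psi$ vanishes at $\bar a$ if and only if it vanishes at $\bar b$.

Now use induction on $\Phi$, noting that $\sim_{r+1}$ refines $\sim_r$. The boolean steps are immediate. Suppose that $\Psi$ has rank at most $r$, that $\bar a\sim_{r+1}\bar b$, and that $G\models\Psi(\bar a,c)$. Lemma~\ref{l:extension} gives $d$ with $(\bar a,c)\sim_r(\bar b,d)$, and then $G\models\Psi(\bar b,d)$. By symmetry, this settles the step for $\exists$, and the step for $\forall$ is dual.
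\end{proof}

\begin{lemma}[Bounded witness]\label{l:witness}
Let $\Phi(\bar x,y)$ have quantifier rank at most $r$ and atoms of size at most $n$. If $G\models\exists y\,\Phi(\bar a,y)$, then $G\models\Phi(\bar a,d)$ for some $d$ with $|d|\leq C_r\|\bar a\|+N_{r+1}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:extension} to $\bar a\sim_{r+1}\bar a$ and any witness $c$, and use Lemma~\ref{l:invariance}.
\end{proof}

\begin{theorem}\label{t:axioms}
The following are equivalent for a pointed $\ell$-group $G$:
\begin{enumerate}
\item $G$ is a model of $\SU$;
\item $G\bd$ is an elementary substructure of $G$;
\item $G$ is elementarily equivalent to a unital $\ell$-group.
\end{enumerate}
In particular, $\SU$ axiomatizes the first-order theory of unital $\ell$-groups.
\end{theorem}

\begin{proof}
If $\bar a$ lies in $G\bd$, so does the witness provided by Lemma~\ref{l:witness}. Hence (1) implies (2) by the Tarski--Vaught test. Since $G\bd$ is unital, (2) implies (3). Finally, (3) implies (1) by Lemma~\ref{l:sound}.
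\end{proof}

\begin{corollary}\label{c:compactness}
The theory of unital $\ell$-groups is recursively enumerable but not finitely axiomatizable. If every finite subset of a set $\Sigma$ of $\langpAb$-sentences has a unital model, then $\Sigma$ has a unital model.
\end{corollary}

\begin{proof}
The axioms of $\SU$ form a recursive set. For a prime $p$, let $\mathbb Z_{(p)}$ be the group of rationals with denominator prime to $p$. The lexicographic product $\mathbb Z_{(p)}\times\mathbb Z$ with distinguished element $(0,1)$ satisfies all axioms of $\SU$ except $(\mathrm D_p)$, which fails at $x=(1,0)$. So no finite subset of $\SU$ axiomatizes it, and by compactness no finite set of sentences does. For the last claim, ordinary compactness gives a model $G$ of $\Sigma\cup\SU$, and $G\bd$ is a unital model of $\Sigma$.
\end{proof}

Neither (W) nor (P) is redundant. The group $\mathbb Q$ with distinguished element $0$ violates only (W). The continuous functions $\mathbb R^2\to\mathbb R$ with finitely many affine pieces, pointed by the constant function $1$, violate only (P). Indeed, they are all Lipschitz, whereas a function $y$ as in (P) cannot be Lipschitz when $x$ and $z$ are the two coordinate functions.

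\section{\texorpdfstring{Reducing the theory of $G$ to the theory of $\Gamma(G)$}{Reducing the theory of G to the theory of its unit interval}}
\label{s:reduction}

Lemma~\ref{l:witness} allows each quantifier to be restricted to an interval with integer endpoints. We now describe the elements of such an interval by tuples of binary digits, where a digit is an arbitrary element of $\Gamma(G)$. Throughout, $G$ is a model of $\SU$, and the formulas that we construct do not depend on $G$.

The first lemma is classical. The identity in its proof goes back to Rose and Rosser \cite{RR}, and a special case of it translates addition in \cite{HJ}.

\begin{lemma}\label{l:linear}
For every form $\lambda(\bar x)$ there is an open $\langMV$-formula that holds of a tuple $\bar a$ in $\Gamma(G)$ if and only if $\lambda(\bar a)=0$ in $G$.
\end{lemma}

\begin{proof}
Let $\sigma_{0,j}$ be $1$ for integers $j<0$ and $0$ for $j\geq0$, and define $\langMV$-terms
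\[
\sigma_{m+1,j}=(\sigma_{m,j}\oplus x_{m+1})\otimes\sigma_{m,j-1}.
\]
For $0\leq x\leq1$ we have $\tr(s+x)=(\tr(s)\oplus x)\otimes\tr(s+1)$, as one checks at each point in the cases $s\leq-1$, $-1\leq s\leq0$ and $s\geq0$. Hence $\sigma_{m,j}$ computes $\tr(x_1+\dots+x_m-j)$ on $\Gamma(G)$. The sum of these values over $0\leq j<m$ is $x_1+\dots+x_m$. So two sums of $m$ elements of $\Gamma(G)$ are equal if and only if they give the same values to $\sigma_{m,0},\dots,\sigma_{m,m-1}$. After moving negative summands across and padding with zeros, $\lambda=0$ is an equation between two such sums.
\end{proof}

A \emph{code of length $k$} is a tuple $\mathbf a=(a_0,\dots,a_{k-1};a'_0,\dots,a'_{k-1})$ in $\Gamma(G)$ that satisfies the identity $(\bigvee_ja_j)\land(\bigvee_ja'_j)=0$. Its \emph{value} is
\[
\val\mathbf a=\sum_{j<k}2^j(a_j-a'_j)\in G.
\]
At every point, one of the two halves of a code vanishes. Consequently $\val\mathbf a=0$ if and only if all entries of $\mathbf a$ are $0$, and replacing the second half by zeros gives a code of $(\val\mathbf a)^+$. Swapping the halves gives a code of $-\val\mathbf a$. A code can be lengthened by zeros, and an element $a$ of $\Gamma(G)$ has the code $(a;0)$.

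\begin{lemma}\label{l:codes}
Let $k\geq1$.
\begin{enumerate}
\item The values of the codes of length $k$ are exactly the $x\in G$ with $|x|\leq2^k-1$.
\item There is an existential $\langMV$-formula of size $O(k)$, computable in time polynomial in $k$, that holds of codes $\mathbf a,\mathbf b,\mathbf c$ of length $k$ if and only if $\val\mathbf a+\val\mathbf b=\val\mathbf c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Values of codes clearly obey the bound. Conversely, let $0\leq x\leq2^k-1$ and put $y=\sum_{j=1}^{2^{k-1}}\tr(x-2j+1)$. By Lemma~\ref{l:division}, $x-2y\in\Gamma(G)$. The last summand of $y$ vanishes, so $0\leq y\leq2^{k-1}-1$. By induction, $x=\sum_{j<k}2^ja_j$ with all $a_j\in\Gamma(G)$. For general $x$, expand $x^+$ and $(-x)^+$ in this way. The digits are bounded above by these two disjoint elements, so together they form a code.

(2) Put $s_j=(a_j-a'_j)+(b_j-b'_j)-(c_j-c'_j)$, so that $|s_j|\leq3$. We claim that $\sum_j2^js_j=0$ if and only if there are carries $e_0,\dots,e_k\in G$ with
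\[
e_0=e_k=0,\qquad|e_j|\leq3,\qquad e_j+s_j=2e_{j+1}\quad(j<k).
\]
Given the carries, multiply the $j$-th equation by $2^j$ and add. Conversely, put $e_j=-\sum_{j\leq i<k}2^{i-j}s_i$. The equations then hold, and $|e_j|\leq3$ follows from them by induction on $j$.

The elements of $[-3,3]$ are exactly the differences of two sums of three elements of $\Gamma(G)$. So each carry can be represented by six existentially quantified variables. Each equation is then an instance of one of two fixed linear equations, to which Lemma~\ref{l:linear} applies.
\end{proof}

\begin{theorem}\label{t:reduction}
There is an algorithm which, given an $\langpAb$-formula $\Phi(\bar x)$ of size $n$, computes in time $2^{2^{O(n)}}$ an $\langMV$-formula $\Phi^*(\bar x)$ such that
\[
G\models\Phi(\bar a)\quad\text{if and only if}\quad\Gamma(G)\models\Phi^*(\bar a)
\]
for every model $G$ of $\SU$, in particular every unital $\ell$-group, and every $\bar a$ in $\Gamma(G)$. If $\Phi$ is prenex and has at least one quantifier, then $\Phi^*$ is prenex with the same sequence of existential and universal blocks.

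No polynomial-time translation has the displayed property, even for sentences and the single group $G=\mathbb Z$.
\end{theorem}

\begin{proof}
Passing to prenex form changes the size only linearly. So we may assume that $\Phi$ is $Q_1y_1\dots Q_qy_q\,\Psi(\bar x,\bar y)$ with $\Psi$ open and $1\leq q\leq n$. Take the sequences \eqref{eq:sequences} and let $K$ be least with $2^K>C_q+N_q$. Since $C_q=n^{2^q}$ and $N_q\leq n\,(C_q!)^q$, we have $K\leq2^{2^{O(n)}}$, and $K$ can be computed in doubly exponential time.

\emph{The quantifiers.} Suppose that $\|(\bar a,b_1,\dots,b_{i-1})\|\leq2^{(i-1)K}$. Apply Lemma~\ref{l:witness} to the formula following $Q_iy_i$, or to its negation if $Q_i$ is universal. At these parameters, the truth value is unchanged if $y_i$ is restricted to
\[
|y_i|\leq2^{iK}-1,
\]
because $C_q2^{(i-1)K}+N_q\leq2^{iK}-1$. Every value of $y_i$ in this range satisfies the supposition for $i+1$, and the supposition holds for $i=1$ when $\bar a$ is in $\Gamma(G)$. By induction, all the quantifiers can be restricted in this way at once. By Lemma~\ref{l:codes}(1), we may then replace $Q_iy_i$ by a block of quantifiers of the same kind ranging over the codes of length $iK$.

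\emph{The matrix.} Evaluate the subterms of $\Psi$ one at a time, followed by the difference $\phi-\psi$ for each atom $\phi=\psi$. Use the identities
\[
v\lor w=v+(w-v)^+,\qquad v\land w=v-(v-w)^+.
\]
This gives a sequence of $O(n)$ additions, negations and positive parts. All intermediate values are at most $n2^{qK}$ in absolute value, so they have codes of length $k=qK+n$. As in the Tseitin transformation, introduce new variables for a code of each intermediate value. Let $\Psi^\exists$ assert that such codes exist, that each step is carried out correctly, and that $\Psi$ holds when each atom $\phi=\psi$ is read as ``all entries of the code of $\phi-\psi$ are $0$''.

By Lemma~\ref{l:codes}(2), $\Psi^\exists$ is an existential $\langMV$-formula of size $O(nk)$. Codes need not be unique, but the correctness conditions force their values. Hence $\Psi^\exists$ holds of $\bar a$ and codes of $\bar b$ if and only if $G\models\Psi(\bar a,\bar b)$. Applying the construction to the negation of $\Psi$ and negating the result gives a universal formula $\Psi^\forall$ with the same property.

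To obtain $\Phi^*$, use $\Psi^\exists$ if $Q_q$ is existential and $\Psi^\forall$ otherwise. Being a code is an open condition, so passing to prenex form creates no new alternation. The whole construction takes time $2^{2^{O(n)}}$.

\emph{The lower bound.} The algebra $\Gamma(\mathbb Z)$ has two elements, so its theory is decidable in exponential time. A polynomial-time translation would thus decide Presburger arithmetic in time $2^{n^{O(1)}}$. By Fischer and Rabin \cite{FischerRabin}, there is $c>0$ such that every decision procedure for Presburger arithmetic needs time at least $2^{2^{cn}}$ for infinitely many input lengths $n$.
\end{proof}

\section{\texorpdfstring{Transferring first-order properties along $\Gamma$}{Transferring first-order properties}}
\label{s:transfer}

The algebra $\Gamma(G)$ is definable in $G$, so $\langMV$-formulas translate into $\langpAb$-formulas by relativizing quantifiers to $[0,1]$. We now combine this translation with the opposite one from Theorem~\ref{t:reduction}.

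\begin{theorem}\label{t:transfer}
Let $G$ and $H$ be unital $\ell$-groups or, more generally, models of $\SU$.
\begin{enumerate}
\item $G\equiv H$ if and only if $\Gamma(G)\equiv\Gamma(H)$.
\item $\Th(G)$ and $\Th(\Gamma(G))$ are many-one equivalent. In particular, one is decidable if and only if the other is.
\item A homomorphism $f\colon G\to H$ is an elementary embedding if and only if its restriction $\Gamma(f)\colon\Gamma(G)\to\Gamma(H)$ is one.
\item $\Th(G)$ is model complete if and only if $\Th(\Gamma(G))$ is.
\end{enumerate}
\end{theorem}

\begin{proof}
Items (1) and (2), and the forward implication in (3), follow at once from the two translations.

Suppose that $\Gamma(f)$ is elementary. By Theorem~\ref{t:reduction}, $f$ preserves all formulas with parameters in $\Gamma(G)$. Every element of $G\bd$ is an integer combination of elements of $\Gamma(G)$, so $f$ preserves all formulas with parameters in $G\bd$. Now let $G\models\Phi(\bar a)$, where $\bar a$ is any $m$-tuple and $\Phi$ has size $n$ and rank $r$. Start from the empty tuple, which is $\sim_{r+m}$-related to itself, and apply Lemma~\ref{l:extension} $m$ times. This gives $\bar b$ in $G\bd$ with $\bar a\sim_r\bar b$. The relation $\sim_r$ is expressed by congruences and by the identities
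\[
(\lambda(\bar a)\lor-N_r)\land N_r=(\lambda(\bar b)\lor-N_r)\land N_r\qquad(\wt\lambda\leq C_r),
\]
so it is preserved by $f$. Using Lemma~\ref{l:invariance} in both groups, we obtain in turn $G\models\Phi(\bar b)$, $H\models\Phi(f\bar b)$ and $H\models\Phi(f\bar a)$. This proves (3).

For (4), suppose first that $\Th(\Gamma(G))$ is model complete. An embedding between models of $\Th(G)$ restricts to an embedding between models of $\Th(\Gamma(G))$, so it is elementary by (3). Conversely, let $\Th(G)$ be model complete. By Mundici's equivalence, any embedding between models of $\Th(\Gamma(G))$ is, up to isomorphism, $\Gamma(f)$ for a homomorphism $f$ of unital $\ell$-groups. These groups are models of $\Th(G)$ by (1), and $f$ is injective by (W). Hence $f$ is elementary, and so is $\Gamma(f)$.
\end{proof}

Thus $\Gamma$ induces a bijection between the complete extensions of $\SU$ and those of the theory of MV-algebras. For the two-element MV-algebra, item (1) is Presburger's theorem \cite{Presburger} that every discretely ordered group with division with remainder is elementarily equivalent to $\mathbb Z$.

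The functor $\Gamma$ was introduced in \cite{Mundici86} in order to study $K_0$ groups of C*-algebras. Farah et al.\ \cite{Farah} leave open whether an elementary inclusion of unital C*-algebras, in the sense of continuous logic, induces an elementary embedding of ordered $K_0$ groups. The next corollary covers a class that includes all unital AF algebras with lattice-ordered $K_0$. \emph{Cancellation} means that the Murray--von Neumann semigroup is cancellative.

\begin{corollary}
Let $A$ and $B$ be unital C*-algebras with cancellation whose $K_0$ groups are lattice-ordered, and point these groups by the class of the identity. If $A\equiv B$, then $K_0(A)\equiv K_0(B)$. If $A$ is an elementary subalgebra of $B$, then the induced map $K_0(A)\to K_0(B)$ is elementary.
\end{corollary}

\begin{proof}
The group $K_0(A)$ is unital. By cancellation, $\Gamma(K_0(A))$ consists of the classes $[p]$ of projections $p\in A$, and $[p]+[q]=[r]$ holds if and only if $\operatorname{diag}(p,q)$ and $\operatorname{diag}(r,0)$ are equivalent in $M_2(A)$. The number
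\[
\inf_{v\in M_2(A),\ \|v\|\leq1}\max\bigl(\|v^*v-\operatorname{diag}(p,q)\|,\ \|vv^*-\operatorname{diag}(r,0)\|\bigr),
\]
in which the norm is the C*-norm, is $0$ if they are equivalent and at least $1/2$ otherwise \cite[Lemma 6.3.1]{RLL}. In the continuous logic of C*-algebras, the norm of $M_2(A)$ is definable, and one can quantify over its unit ball and over the projections of $A$, uniformly in $A$ \cite{Farah}. Hence the truth value of any first-order formula built from the relation $[p]+[q]=[r]$ is a definable predicate on projections, the same one in $A$ and in $B$.

This relation defines $0$, equality, the order, $1$ and $\neg$ on the unit interval, and also $x\oplus y=x+(y\land\neg x)$. So elementary equivalence and elementary inclusions pass from the C*-algebras to their MV-algebras. Now apply Theorem~\ref{t:transfer}.
\end{proof}

\section{Beyond abelian lattice-ordered groups}
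\label{s:limits}

Mundici's equivalence has two well-known extensions. Not necessarily abelian $\ell$-groups with a strong unit correspond to pseudo MV-algebras \cite{Dvurecenskij}. Dimension groups, that is, directed unperforated ordered abelian groups with Riesz interpolation, are likewise recovered from the interval below a strong unit, equipped with its partial addition \cite{Ravindran}. In both settings the interval determines the group up to isomorphism. Nevertheless, Theorem~\ref{t:transfer}(1) fails in both.

\begin{theorem}
In each of the following classes there are two members that are not elementarily equivalent, although their unit intervals are:
\begin{enumerate}
\item totally ordered, not necessarily abelian, groups with a strong unit;
\item dimension groups with a strong unit.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) For a nontrivial divisible totally ordered abelian group $D$, equip $D\times\mathbb Z$ with the product
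\[
(d,m)(d',m')=(d+2^md',\,m+m')
\]
and order it lexicographically, comparing second coordinates first. This is a totally ordered group with identity $e=(0,0)$ and strong unit $u=(0,1)$. Its unit interval is $\{(d,0)\mid d\geq0\}\cup\{(d,1)\mid d\leq0\}$. Together with the operations $xy\land u$, $ux^{-1}$ and $x^{-1}u$, it is interpreted in $D$ by formulas independent of $D$. All such $D$ are elementarily equivalent, hence so are all these intervals.

The conditions $x>e$ and $x^2\leq u$ define the set of pairs $(d,0)$ with $d>0$, and the conjugates of $(d,0)$ are the pairs $(2^md,0)$. So the sentence ``for all $x,y$ in this set, some conjugate of $x$ exceeds $y$'' holds if and only if $D$ is archimedean. Take one archimedean and one non-archimedean $D$.

(2) For $k\geq2$, let $F_k$ be the pointwise ordered group of rational sequences $(\alpha,\beta,\gamma_1,\gamma_2,\dots)$ such that
\[
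k\gamma_i=(k-1)\alpha+\beta\quad\text{for all but finitely many }i.
\]
It is an increasing union of ordered subgroups isomorphic to finite powers of $\mathbb Q$, so it is a dimension group. Let $G$ consist of the uniformly bounded elements of $\prod_kF_k$, with the constant $1$ as its strong unit. Let $1_k\in G$ be $1$ in the $k$-th component and $0$ elsewhere. Let $G^*$ be an ultrapower of $G$ by a nonprincipal ultrafilter on $\mathbb N$, and let $H$ consist of the $x\in G^*$ with $-n\leq x\leq n$ for some $n\in\mathbb N$. Both $G$ and $H$ are dimension groups with a strong unit, and the unit interval of $H$ is an ultrapower of that of $G$.

Write $x\perp y$ if $x,y\geq0$ and no $z>0$ lies below both. Call $e>0$ \emph{basic} if $[0,e]$ is a chain. Let $Z(x,y)$ be the formula $\exists z\,(-z\leq x\leq z\band z\perp y)$. Let $V(x,y)$ say that $Z(x,y)$ holds and that $Z(x,e)$ holds for every basic $e$. Consider the sentence
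\[
\Theta\colon\quad\forall y\,\Bigl(\exists x\,\bigl(V(x,y)\band x\neq0\bigr)\Rightarrow\exists x\,\bigl(V(x,y)\band x\nleq1\band-x\nleq1\bigr)\Bigr).
\]

The basic elements of $G$ are the positive multiples of the indicators $\delta$ of single $\gamma$-coordinates. For such an $e$, $Z(x,e)$ holds if and only if $x$ vanishes at that coordinate. If it does and $-n\leq x\leq n$, then $z=n(1-\delta)$ is a witness. Similarly, $Z(x,1-1_k)$ holds if and only if $x$ vanishes outside the $k$-th component, and then $n1_k$ is a witness.

Suppose that $V(x,y)$ holds in $G$ and $x\neq0$. All $\gamma$-coordinates of $x$ vanish, so in some component $\beta=-(k-1)\alpha\neq0$. Thus $x$ has entries of both signs. Positive multiples of $x$ still satisfy $V(\cdot,y)$, and a large enough one witnesses the conclusion of $\Theta$. Hence $G\models\Theta$.

Since $H$ is convex in $G^*$, the relation $\perp$ and the property of being basic mean the same in both. By {\L}o\'s's theorem and the bounded witnesses just given, the two descriptions of $Z$ remain valid in $H$, with nonstandard indices allowed. Take an infinite index $k$ and put $y=1-1_k$. Then $V(x,y)$ holds in $H$ if and only if $x$ is $(\alpha,-(k-1)\alpha,0,0,\dots)$ in the $k$-th component and $0$ elsewhere, with $(k-1)\alpha$ bounded in absolute value by a standard integer. The choice $\alpha=1/(k-1)$ gives a nonzero solution. But in every solution $\alpha$ is infinitesimal, so $x\leq1$ if $\alpha\geq0$, and $-x\leq1$ if $\alpha\leq0$. Therefore $H\not\models\Theta$.
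\end{proof}

\begin{thebibliography}{99}

\bibitem{CR}
O.~Caramello and A.~C.~Russo.
The Morita-equivalence between MV-algebras and lattice-ordered abelian groups with strong unit.
\emph{J. Algebra}, 422:752--787, 2015. arXiv:1312.1272.

\bibitem{Chang58}
C.~C.~Chang.
Algebraic analysis of many valued logics.
\emph{Trans. Amer. Math. Soc.}, 88:467--490, 1958.

\bibitem{Chang59}
C.~C.~Chang.
A new proof of the completeness of the {\L}ukasiewicz axioms.
\emph{Trans. Amer. Math. Soc.}, 93:74--80, 1959.

\bibitem{CDM}
R.~Cignoli, I.~M.~L.~D'Ottaviano, and D.~Mundici.
\emph{Algebraic Foundations of Many-Valued Reasoning}. Kluwer, 2000.

\bibitem{CJN}
P.~Cintula, F.~Jankovec, and C.~Noguera.
Superabelian logics. arXiv:2409.20170.

\bibitem{Clifford}
A.~H.~Clifford.
Partially ordered abelian groups.
\emph{Ann. of Math.}, 41:465--473, 1940.

\bibitem{Dvurecenskij}
A.~Dvure\v{c}enskij.
Pseudo MV-algebras are intervals in $\ell$-groups.
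\emph{J. Aust. Math. Soc.}, 72:427--445, 2002.

\bibitem{Farah}
I.~Farah, B.~Hart, M.~Lupini, L.~Robert, A.~Tikuisis, A.~Vignati, and W.~Winter.
Model theory of C*-algebras.
\emph{Mem. Amer. Math. Soc.}, 271(1324), 2021. arXiv:1602.08072.

\bibitem{FR}
J.~Ferrante and C.~W.~Rackoff.
\emph{The Computational Complexity of Logical Theories}.
Lecture Notes in Mathematics 718, Springer, 1979.

\bibitem{FischerRabin}
M.~J.~Fischer and M.~O.~Rabin.
Super-exponential complexity of Presburger arithmetic.
In \emph{Complexity of Computation}, SIAM--AMS Proceedings 7, pages 27--41, 1974.

\bibitem{HJ}
Z.~Hanikov\'a and F.~Jankovec.
Satisfiability in {\L}ukasiewicz logic and its unbounded relative.
In \emph{CSL 2026}, LIPIcs 363, article 14, 2026. arXiv:2601.00817.

\bibitem{Leloup}
G.~Leloup.
MV-algebras and partially cyclically ordered groups. arXiv:1902.04839.

\bibitem{Mundici86}
D.~Mundici.
Interpretation of AF C*-algebras in {\L}ukasiewicz sentential calculus.
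\emph{J. Funct. Anal.}, 65:15--63, 1986.

\bibitem{Presburger}
M.~Presburger.
\"Uber die Vollst\"andigkeit eines gewissen Systems der Arithmetik ganzer Zahlen, in welchem die Addition als einzige Operation hervortritt.
In \emph{Comptes Rendus du I Congr\`es des Math\'ematiciens des Pays Slaves}, pages 92--101, Warsaw, 1929.

\bibitem{Ravindran}
K.~Ravindran.
\emph{On a Structure Theory of Effect Algebras}.
PhD thesis, Kansas State University, 1996.

\bibitem{RLL}
M.~R{\o}rdam, F.~Larsen, and N.~J.~Laustsen.
\emph{An Introduction to K-Theory for C*-Algebras}.
Cambridge University Press, 2000.

\bibitem{RR}
A.~Rose and J.~B.~Rosser.
Fragments of many-valued statement calculi.
\emph{Trans. Amer. Math. Soc.}, 87:1--53, 1958.

\bibitem{SW}
J.~Stokes-Waters.
A model companion for abelian lattice-ordered groups with a valuation. arXiv:2603.09423.

\bibitem{Weispfenning}
V.~Weispfenning.
Model theory of abelian $\ell$-groups.
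In A.~M.~W.~Glass and W.~C.~Holland, editors, \emph{Lattice-Ordered Groups: Advances and Techniques}, pages 41--79. Kluwer, 1989.

\end{thebibliography}

\end{document}
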